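\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\Keff}{K_{\mathrm{eff}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}{\operatorname{av}}

\begin{document}

\title{\bf A minimax ceiling on the gain from reported hazard ratios in evidence synthesis with rare events or weak effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much studies that report only a Cox hazard ratio and its standard error can add to a meta-analysis of reconstructed survival curves when hazards are not proportional. We use the piecewise exponential random-effects model of Fu et al.\ (2022), with large studies, rare events or weak effects, rounded reports and known heterogeneity variance $\sigma^2$. Study designs are drawn from one unknown distribution, independently of the study effects. For every finite ratio $r$ of hazard ratio reports to curves, we find the exact local asymptotic minimax risk. Let $\Delta$ be the range of the log running-average hazard ratio. In the worst case, the reports add less than the equivalent of $4\pi^2\sigma^2/\Delta^2$ studies per study with curves, whatever the value of $r$. The constant $4\pi^2$ is best possible, and the gap to it has exact order $(\log\log r/\log r)^2$. For small $\Delta/\sigma$ the gain passes through plateaus, beginning with $4\sigma^2/\Delta^2$ and $12\sigma^2/\Delta^2$. Under the same conditions, reporting two survival rates at a common time in place of the hazard ratio loses no efficiency.
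\end{abstract}

\section{Introduction}

Published survival studies do not all report the same things. Some show Kaplan-Meier (KM) curves, from which patient-level times can be reconstructed (Guyot et al., 2012). Many give only a hazard ratio (HR) and its standard error. A reviewer without individual participant data (IPD) needs to know how much the second group adds to the first.

The meta-analysis of reconstructed survival data (MARS) of Fu et al.\ (2022) combines curves (type I data), HRs (type II data) and survival rates (type III data) in one model with a time-varying HR. Their Theorem 2 states that, for $K$ studies of size $n$ with $Kn^{-1/2}\to0$, types I and II together are asymptotically as efficient as IPD. It extends results of Lin and Zeng (2010) and Chen et al.\ (2020). It also needs a variance condition, which the authors justify when the HR is constant during each type II study. They regard the loss in other cases as acceptable, but do not bound it.

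Three questions remain. First, without proportional hazards the limit of the Cox estimator depends on censoring (Struthers and Kalbfleisch, 1986; Xu and O'Quigley, 2000), which a type II study does not disclose. Curves do disclose censoring, so they can be used to calibrate the reported HRs. The best possible result of such calibration is not known. Second, it is not known whether enough HRs can compensate for a shortage of curves. Last, MARS ranks an HR above a pair of survival rates, and this order has no theoretical support when the HR varies.

Recent work develops synthesis under non-proportional hazards (Hanada, 2026; Owen and Abrams, 2026) and evaluates mixtures of reconstructed and reported estimates under proportional hazards (Yao et al., 2026). The closest idea is in Wu et al.\ (2026), where calibration studies identify a Gaussian distribution of biases and so make biased studies useful. Efficiency theory at a fixed distribution is classical for validation samples (Robins et al., 1994) and for a distribution observed partly directly and partly through a mixture (van der Vaart, 1994). To our knowledge, none of these gives the worst-case value of reported HRs, or the minimax risk of calibration over all distributions of a bounded, independent bias.

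The contribution of this paper is to answer the three questions for large studies with rare events or weak effects, under the conditions in Section 3. We prove a lower bound for all estimators and construct estimators that attain it. The resulting gain from HRs is capped by a multiple of the number of curves. We find the cap and the rate at which it is approached, and show that survival rates have no such cap.

Section 2 gives a motivating example, and Section 3 specifies the model. Section 4 states the results, which Section 5 evaluates numerically. Section 6 discusses their limitations. All proofs are in the Supplementary Material at the end.

\section{Case study: a delayed treatment effect}

Suppose events are rare, the baseline hazard is constant, and the HR is $1$ in the first year and $0.5$ in the second. A study that follows everyone for two years reports an HR near $0.75$. A study in which few patients are followed past one year reports an HR near $1$. Both last two years, and they can have the same standard error.

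A single report therefore confounds the study's own effect with a distortion that ranges over an interval of length $\Delta=\log(4/3)$. More reports average out the study effects, but the location of the distortions must still be learned from studies with curves. If the between-study standard deviation is $\sigma=0.1$, the results below show that, in the worst case, the reports add less than the equivalent of $4.8$ studies for each study with curves.

\section{Model for curves and reported hazard ratios}

\subsection{Reconstructed survival data (type I data)}

Fix intervals $I_j=(t_{j-1},t_j]$, $j=1,\dots,J$, with $t_0=0$, and baseline rates $\lambda_j>0$ with cumulative hazard $H$. Each study has $n$ independent patients per arm. As in MARS, the hazard in arm $i\in\{0,1\}$ of study $k$ is
\[
\lambda_j\exp\{\alpha_k+(\beta_j+\sigma Z_k)\,i\},\qquad t\in I_j,
\]
where the $Z_k$ are independent $N(0,1)$ and $\sigma$ is known. Write $\beta(t)=\beta_j$ on $I_j$. Censoring is independent and occurs by $t_J$. In both arms, the probability of not being censored before $t$ is $G_k(t)$. Censoring at time $0$ is allowed.

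We call $\omega=(\alpha,G)$ the \emph{design}, and require
\[
\varepsilon\le e^{\alpha}\le A\varepsilon,\qquad G(t_J)\ge\gamma ,
\]
with $A\ge1$ fixed. Designs are drawn independently from an unknown distribution $\Pi$, independently of the $Z_k$. Of the $K=K_1+K_2$ studies, $K_1$ publish curves. We treat their reconstruction as exact, which can only strengthen a lower bound.

\subsection{Hazard ratios (type II data)}

The other $K_2$ studies report the two-sample Cox estimate $\hat\theta$ of the log HR, rounded to the nearest multiple of $\sigma h$. They also report the logarithm of its observed-information standard error, rounded to the nearest multiple of $h$. Both are set to $0$ if $\hat\theta$ does not exist. The size $n$ and duration $t_J$ are known.

Let $w_j(\omega)$ be the probability that a control patient has an observed event in $I_j$, and let $Q(t)=1-e^{-\varepsilon H(t)}$. Define
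\[
\bar\beta_\omega=\log\frac{\sum_jw_j(\omega)e^{\beta_j}}{\sum_jw_j(\omega)},\qquad
\bar\beta(t)=\log\frac{\int_0^te^{\beta(u)}dQ(u)}{Q(t)},\qquad
\Delta=\max_t\bar\beta(t)-\min_t\bar\beta(t).
\]
Lemma 1 shows that $\hat\theta$ is close to $\bar\beta_\omega+\sigma Z$. The measure $e^\alpha G\exp(-e^\alpha H)\,dH$ of control events is a nonincreasing function times $dQ$. It is therefore a mixture of restrictions of $Q$ to intervals $(0,t]$, and $\bar\beta_\omega$ lies in the range of $\bar\beta(\cdot)$. As $\varepsilon\to0$, $\bar\beta(t)$ becomes the log ratio of the cumulative hazards. Then $\Delta$ is the amount by which the gap between the two curves varies on a log-minus-log plot.

\subsection{Conditions and a summary measure}

The quantities $K_1,K_2,\varepsilon,\sigma,\gamma,h$ and $\rho$ are positive and may depend on $n\to\infty$. Put $N=n\varepsilon\gamma\sigma^2$ and $\eta=\varepsilon\sigma+N^{-1/2}$.

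\begin{itemize}
\item[(a)] The sequences $\varepsilon$ and $\sigma$ have finite limits, $\varepsilon\sigma\to0$ and $\gamma\to0$. Also $\beta=\sigma b$ with $\|b-b^\circ\|_\infty\le\rho\to0$, for a fixed nonconstant vector $b^\circ$.
\item[(b)] $K_1\rho^2\to\infty$ and $K_2/K_1\to r\in(0,\infty)$.
\item[(c)] The step $h$ is bounded and $\eta/h\to0$.
\item[(d)] $h\to0$, $K/N\to0$, and $\varepsilon\sigma\le n^{-\delta}$ for some $\delta>0$.
\end{itemize}

Condition (a) covers \emph{rare events} with effects of any fixed size ($\varepsilon\to0$) and \emph{weak effects} at any fixed event rate ($\sigma\to0$). Condition (d) is needed only for attainment. For example, take $\sigma$ fixed, $\varepsilon=\gamma=n^{-1/4}$ and $h=1/\log n$. Then (c) holds and (d) reduces to the condition $Kn^{-1/2}\to0$ of Fu et al.

The function $\sigma^{-1}\log\sum_jw_je^{\sigma b_j}$ extends continuously to $\sigma=0$, jointly in $b$ and the probability vector $w$. So under (a), $\bar\beta(t)/\sigma$ converges uniformly to a continuous, nonconstant function $\ell(t)$. Write its range as $b_1^\circ+x_0+[-a,a]$, so that
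\[
a=\lim\Delta/(2\sigma)>0 .
\]
The \emph{distortion} of a design is $X(\omega)=\bar\beta_\omega/\sigma-b_1-x_0$. It depends on $b$ only through the contrasts $b_j-b_1$, and $|X(\omega)|\le a+o(1)$ uniformly.

For any fixed $j$, define the \emph{effective number of studies} by
\[
\frac{\sigma^2}{\Keff}=\inf_{\hat\beta_j}\ \sup_{\|b-b^\circ\|_\infty\le\rho,\ \Pi}E(\hat\beta_j-\beta_j)^2 .
\]
The infimum is over all estimators based on the available data.

\section{Asymptotic properties}

\subsection{Minimax risk}

Let $Z\sim N(0,1)$ be independent of $X\sim F$, and define
\begin{equation}\label{eq:L}
\Lambda(a,r)=\inf_{F,g}\Big\{Eg(X)^2+r\,E\big[E\{Z+g(X)\mid X+Z\}^2\big]\Big\}.
\end{equation}
Here $F$ ranges over distributions on $[-a,a]$, and $g$ over mean-zero functions in $L^2(F)$.

\begin{theorem}
Under conditions (a)--(c):
\begin{enumerate}
\item $\limsup\Keff/K_1\le1+\Lambda(a,r)$, even if the $\lambda_j$ and the contrasts $\beta_j-\beta_1$ are known;
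\item if (d) also holds, then $\Keff/K_1\to1+\Lambda(a,r)$.
\end{enumerate}
\end{theorem}

Thus $\Lambda$ is the gain from type II data per type I study. To interpret \eqref{eq:L}, raise every $\beta_j$ slightly and tilt the distribution of designs by $g$ to conceal the change. The first term is the information that the curves carry about the tilt. The second is the information left in the reports.

\subsection{Relative efficiency}

\begin{theorem}
For all $a,r>0$ there is $v\in[a^2/\pi^2,\,a^2]$ such that
\[
\Lambda(a,r)=\frac{r}{1+v(1+r)} .
\]
In particular, $\Lambda(a,r)<\pi^2/a^2$.
\end{theorem}

Under (a)--(d), each reported HR therefore counts asymptotically as $1/(1+vK/K_1)$ of a study, and its value falls as more are added. Since $\pi^2/a^2=\lim4\pi^2\sigma^2/\Delta^2$, conditions (a)--(c) give, for every $r$ and all large $n$,
\begin{equation}\label{eq:cap}
\Keff<K_1\Big(1+\frac{4\pi^2\sigma^2}{\Delta^2}\Big).
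\end{equation}

The next result shows that this constant is exact. Define
\[
\tau_d=\sup_{\deg P\le d}\ \min_{|x|\le1}\{2P'(x)-P(x)^2\},
\]
where $P$ ranges over real polynomials.

\begin{theorem}
The function $\Lambda$ has the following properties.
\begin{enumerate}
\item For each $a>0$ there are $c_a,C_a>0$ such that, for all large $r$,
\[
c_a\Big(\frac{\log\log r}{\log r}\Big)^2\le\frac{\pi^2}{a^2}-\Lambda(a,r)\le C_a\Big(\frac{\log\log r}{\log r}\Big)^2 .
\]
\item Let $d$ be odd. If $a\to0$, $ra^{2d}\to\infty$ and $ra^{2d+4}\to0$, then $a^2\Lambda(a,r)\to\tau_d$. Here $\tau_1=1$, $\tau_3=3$, and $\pi^2-\tau_d$ has exact order $d^{-2}$.
\end{enumerate}
\end{theorem}

For mild non-proportionality, the gain per curve thus stalls at $4\sigma^2/\Delta^2$ throughout $a^{-2}\ll r\ll a^{-6}$. It then triples, and stalls again throughout $a^{-6}\ll r\ll a^{-10}$. A step can occur only when the reports become numerous enough to determine another odd moment of the distortions.

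\begin{corollary}
Under (a)--(d), IPD from all studies give $\Keff/K\to1$. The relative efficiency of types I and II together therefore tends to $\{1+\Lambda(a,r)\}/(1+r)$, which is below $1$ and tends to $0$ as $r\to\infty$. Suppose instead that the same $K_2$ studies report $\log\{-\log\hat S_i(t^*)\}$, $i=0,1$, rounded to multiples of $\sigma h$, where $\hat S_i$ is the KM estimate and $t^*\in(0,t_J]$ is a common fixed time. Then $\Keff/K\to1$.
\end{corollary}

In this setting the order of types II and III in MARS is reversed. Two survival rates have a limit that is free of censoring, so they determine the study effect up to a common constant. An HR does not.

\section{Application}

The leukemia review in Fu et al.\ has $K_1=16$ type I studies and $K_2=36$ type II studies. Table 1 evaluates Theorem 2 at these counts. It illustrates the asymptotic formulas and is not a reanalysis. Those data have frequent events and a strong effect, so condition (a) does not describe them.

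\begin{table}[ht]
\centering
\caption{Worst-case number of studies $K_1\Lambda$ added to 16 studies with curves.}
\begin{tabular}{cccc}
\hline
$\Delta/\sigma$ & 36 HRs, lower bound & 36 HRs, upper bound & Ceiling over all $r$\\
\hline
1 & 19.9 & 33.3 & 631.7\\
2 & 8.5 & 27.1 & 157.9\\
4 & 2.6 & 15.5 & 39.5\\
8 & 0.7 & 5.7 & 9.9\\
\hline
\end{tabular}
\end{table}

\section{Discussion}

Under our conditions, full efficiency cannot be extended to non-proportional hazards uniformly over censoring patterns, by MARS or by any other method. Theorem 1 gives the best guarantee that can replace it. Once $K_2/K_1$ is well above $\sigma^2/\Delta^2$, further HRs are worth little compared with further curves or survival rates.

The lower bound persists if $\sigma$ is unknown, if reconstruction is imperfect, or if designs may differ systematically between reporting formats. Attainment is not claimed in those cases. The attaining estimator is also local, since it is tuned to $a$ and $x_0$.

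There are further limitations. The result concerns the worst distribution of designs, and a collection with nearly identical follow-up can do better. The limit $r\to\infty$ is taken after $n\to\infty$. The proof uses rounding to prevent remote digits of a report from encoding other features of the data, and it does not cover studies that also publish their follow-up distribution. Finally, with both frequent events and strong effects, the distortion depends on the study effect itself. We have not determined the minimax risk there.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

Below, $c$ and $C$ are positive constants that may change, and $\phi$ is the standard normal density. We write $m=b_1$ and $\iota(S\mid O)=E\{E(S\mid O)^2\}$.

\section{Two preliminary lemmas}

\begin{lemma}
Assume (a) and (c). Put $u=m+x_0+X(\omega)+Z$ and $\nu=n\sum_jw_j(\omega)$. Conditionally on $(\omega,Z)$, and uniformly over $b$, $\omega$ and bounded $Z$,
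\[
\hat\theta=\sigma u+O_p(\sigma\eta),\qquad
\log\widehat{\mathrm{se}}=\tfrac12\log\{(1+e^{-\sigma u})/\nu\}+O_p(\eta).
\]
\end{lemma}

\begin{proof}
Let $R_i(t)$ be the number at risk in arm $i$, $y_i(t)$ its mean, and $D_i(t)$ the event count. The process $R_i/y_i$ is a mean-one martingale with final variance at most $C/(n\gamma)$. Also $y_1/y_0=1+O(\varepsilon\sigma)$. By Doob's inequality, $R_i=y_0\{1+O_p(\eta)\}$ uniformly in $t$ for both arms.

The Cox score is
\[
U(\theta)=\int\frac{R_0\,dD_1-e^\theta R_1\,dD_0}{R_0+e^\theta R_1}.
\]
At $\theta=\sigma u=\bar\beta_\omega+\sigma Z$ its compensator is
\[
\int\frac{R_0R_1}{R_0+e^{\sigma u}R_1}\,\{e^{\beta(t)+\sigma Z}-e^{\sigma u}\}\,e^\alpha dH .
\]
The fraction equals $y_0\{1+O_p(\eta)\}/(1+e^{\sigma u})$. The term in braces is $O(\sigma)$ and integrates to zero against $y_0e^\alpha dH$, a measure of mass $\nu$. So the compensator is $O_p(\nu\sigma\eta)$. The martingale part is $O_p(\nu^{1/2})$, and $\nu\ge cN/\sigma^2$. Hence $U(\sigma u)=O_p(\nu\sigma\eta)$.

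The total number of events is $\nu(1+e^{\sigma u})\{1+O_p(\eta)\}$. Consequently, uniformly in $\theta$,
\[
-U'(\theta)=\frac{e^\theta}{(1+e^\theta)^2}\,\nu(1+e^{\sigma u})\{1+O_p(\eta)\}.
\]
This has exact order $\nu$ on bounded sets, which gives the first claim. Evaluating it at $\hat\theta$ gives the second.
\end{proof}

For a function $\psi$ of polynomial growth, put
\[
p(x)=E\psi(x+Z),\qquad q_\psi(x)=2p'(x)-p(x)^2-r^{-1}E\psi(x+Z)^2 .
\]
We use the minimax theorem of Fan (1953) in the following form. Minimum and supremum may be exchanged for a function that is continuous and convex on a compact convex set in the minimized argument, and concave on a convex set in the other.

\begin{lemma}
For every such $\psi$, $\Lambda(a,r)\ge\min_{|x|\le a}q_\psi(x)$. The supremum of the right side over $\psi\in C_c^\infty(\mathbb R)$ equals $\Lambda(a,r)$.
\end{lemma}

\begin{proof}
Let $Y=X+Z$ and $S=Z+g(X)$. Since $E\{Z\psi(x+Z)\}=p'(x)$,
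\[
r\,\iota(S\mid Y)\ge2E\{\psi(Y)S\}-r^{-1}E\psi(Y)^2
=2Ep'(X)+2E\{p(X)g(X)\}-r^{-1}E\psi(Y)^2 .
\]
Adding $Eg^2$ and using $g^2+2pg\ge-p^2$ proves the inequality.

Now fix $F$. The coercive quadratic in \eqref{eq:L} has a minimizer $g_*$. With $\psi_*=rE\{Z+g_*(X)\mid Y\}$, its normal equation is $g_*=-E(\psi_*\mid X)$. It follows that $E(\psi_*Z)=r^{-1}E\psi_*^2+Eg_*^2$. Therefore the functional
\[
\psi\mapsto2E(\psi Z)-E\{E(\psi\mid X)^2\}-r^{-1}E\psi^2
\]
takes at $\psi_*$ the value $Eg_*^2+r^{-1}E\psi_*^2$, which is the minimum over $g$. This functional is continuous on $L^2$ of the law of $Y$. It equals $\int q_\psi\,dF$ on the dense subspace $C_c^\infty$. Together with the first paragraph, this gives
\[
\Lambda=\inf_F\sup_{\psi\in C_c^\infty}\int q_\psi\,dF .
\]
The integral is affine and weakly continuous in $F$, and concave in $\psi$. Fan's theorem completes the proof.
\end{proof}

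\section{Proofs of Theorem 1 and the corollary}

\subsection{The lower bound}

In \eqref{eq:L} we may take $g$ bounded, by density in $L^2(F)$. We may also take $F$ supported in $[-a',a']$ for some $a'<a$. Indeed,
\begin{equation}\label{eq:iota}
\iota(Z+g\mid X+Z)=\int\frac{[E\{(y-X+g)\phi(y-X)\}]^2}{E\phi(y-X)}\,dy ,
\end{equation}
and the integrand is at most $E\{(y-X+g)^2\phi(y-X)\}$. By dominated convergence, \eqref{eq:iota} is continuous when $X$ is shrunk toward $0$ and the random variable $g$ is kept. Fix such a pair $(F,g)$.

\medskip\noindent\textbf{Designs.} For $T\in[t_1,t_J]$ and $V\in[1/2,1]$, take $e^\alpha=\varepsilon$ and
\[
G(t)=\gamma+(1-\gamma)V\frac{Q(t_1)}{Q(T)}1(t\le T),\qquad0<t\le t_J .
\]
Then $\nu=n\{\gamma Q(t_J)+(1-\gamma)VQ(t_1)\}$ does not depend on $T$. The distortion is continuous in $(T,V)$ and converges uniformly to $\ell(T)-b_1^\circ-x_0$. This limit has range $[-a,a]$, because $\ell$ is constant on $I_1$. So for large $n$, each $x\in[-a',a']$ and each $V$, there is a smallest $T$ giving distortion exactly $x$. Call that design $\omega(x,V)$.

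\medskip\noindent\textbf{A submodel.} For $|s|\le\rho$, let $b=b^\circ+s(1,\dots,1)$. Draw $X$ from $(1+sg)\,dF$, draw $V$ independently and uniformly on $[1/2,1]$, and use the design $\omega(X,V)$. The contrasts do not depend on $s$. Thus the data are generated from $(s+Z,X,V)$ by a mechanism free of $s$. The score of this triple is
\[
S_s=Z+g(X)/\{1+sg(X)\},
\]
and an observation $O$ from the study has Fisher information $\iota(S_s\mid O)$. For a type I study this is at most $ES_s^2=1+\int g^2dF+o(1)$. Here and below the errors are uniform in $s$.

Let $O$ be a type II report, and let $O'$ be obtained by rounding the two leading terms in Lemma 1. The variable $u$ is tight and has a bounded density. Given $(X,Z)$, the variable $\log\nu$ has a bounded density on an interval of bounded length. Since $\eta/h\to0$, the probability that $u$ or the second leading term lies within $C\eta$ of a boundary of the $h$-grid tends to zero, for every $C$. By Lemma 1, $\Pr(O\ne O')\to0$.

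If $|S|\le M$, then $\iota(S\mid O)=\sup_{|f|\le M}E\{2f(O)S-f(O)^2\}$, so
\[
|\iota(S\mid O)-\iota(S\mid O')|\le4M^2\Pr(O\ne O').
\]
Truncating $S_s$ at $\pm M$ changes $\iota^{1/2}$ by at most the $L^2$ norm of the remainder, which is uniformly small for large $M$. Also $O'$ is a function of $(X+Z,V)$, and $V$ is independent of $(X,Z)$. Hence
\[
\iota(S_s\mid O)\le\iota(S_s\mid X+Z)+o(1).
\]
The right side tends to \eqref{eq:iota} by dominated convergence.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes quadratic risk below by the reciprocal of the prior mean of the Fisher information plus the Fisher information of the prior. Use the prior $\rho^{-1}\cos^2\{\pi s/(2\rho)\}$ on $[-\rho,\rho]$, whose information is $\pi^2/\rho^2=o(K_1)$. Since $\beta_j/\sigma=b_j^\circ+s$,
\[
\limsup\Keff/K_1\le1+Eg^2+r\,\iota(Z+g\mid X+Z).
\]
Taking the infimum over $(F,g)$ proves part 1. \qed

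\subsection{Attainment}

By Lemma 2 with $\psi$ a small positive multiple of $y$, $\Lambda>0$. Fix $0<\Lambda_0<\Lambda$, and choose $\psi\in C_c^\infty$ with $q_\psi\ge\Lambda_0$ on $[-a,a]$.

\medskip\noindent\textbf{Study-level estimates.} In a type I study, let $D_{ij}$ and $T_{ij}$ be the event count and the total time at risk in arm $i$ and interval $j$. Put
\[
B_j=\frac1\sigma\log\frac{(D_{1j}+1)(T_{0j}+1)}{(T_{1j}+1)(D_{0j}+1)},\qquad
\hat X=\frac1\sigma\log\frac{\sum_j(D_{0j}+1)e^{\sigma B_j}}{\sum_j(D_{0j}+1)}-B_1-x_0 .
\]
With $X=X(\omega)$, we claim that, uniformly,
\begin{equation}\label{eq:mse}
E(B_j-b_j-Z)^2+E(\hat X-X)^2\le C/N .
\end{equation}

Let $W$ be a sum of independent, uniformly bounded, nonnegative variables, with mean $w>0$. Then $E\{\log(W+1)-\log w\}^2\le C/w$. For $w\ge1$, use $\Var W\le Cw$ on $\{W\ge w/2\}$, and the Chernoff bound $e^{-cw}$ for the complement. For $w<1$, use $EW^2\le C$ and $\log^2w\le C/w$.

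By (d), either $\varepsilon$ or $\sigma$ is at most $n^{-\delta/2}$. So all hazards are bounded when $|Z|\le(\log n)^{2/3}$. On this event the conditional means of $D_{ij}$ and $T_{ij}$ are at least $cn\varepsilon\gamma\min(1,e^{\sigma Z})$. Their ratio is the hazard, and the mean of $D_{0j}$ is $nw_j(\omega)$. The quantities $\sigma B_j$ and $\sigma\hat X$ are Lipschitz functions of the $\log(D_{ij}+1)$ and $\log(T_{ij}+1)$. This gives the contribution $C/N$ to \eqref{eq:mse}. The complementary event has probability smaller than any power of $n$. On it the errors are $O(\sigma^{-1}\log n+|Z|)$, with $\sigma^{-2}\le Cn$. This proves \eqref{eq:mse}.

\medskip\noindent\textbf{The estimator.} For every study let $Y=(\text{rounded }\hat\theta)/\sigma-x_0$. In type I studies we compute it from the reconstruction, so $Y$ has exactly the same law in both groups. Let $\av_1$ and $\av_2$ denote averages over the two groups, and define
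\[
\Gamma(s)=\av_2\psi(Y-s)-\av_1\{\psi(Y-s)-\psi(B_1+\hat X-s)+p(\hat X)\},
\]
\[
\tilde m=\av_1B_1,\qquad
\hat\kappa=\max\{1,\ 1+\av_1p'(\hat X)\},\qquad
\hat\beta_j=\sigma\{\av_1B_j+\Gamma(\tilde m)/\hat\kappa\}.
\]

All the following bounds are uniform in $(b,\Pi)$. Let $\bar Z=\av_1Z$, and let $\Gamma_0$ be $\Gamma$ with $(B_1,\hat X)$ replaced by $(m+Z,X)$. By \eqref{eq:mse}, $K/N\to0$ and the Lipschitz property of $\psi$ and $p$,
\[
(\hat\beta_j-\beta_j)/\sigma=\bar Z+\Gamma_0(m+\bar Z)/\hat\kappa+o_{L^2}(K_1^{-1/2}).
\]

Put $\kappa=1+Ep'(X)$. Since $2Ep'(X)\ge Eq_\psi(X)\ge\Lambda_0-o(1)$, we have $\kappa\ge1$ for large $n$. Thus $\hat\kappa-\kappa\to0$ in $L^2$ and, being bounded, in $L^4$. Independence of $X$ and $Z$ gives
\[
E\Gamma_0(m)=0,\qquad E\Gamma_0'(m)=1-\kappa .
\]
Both variables are differences of averages of bounded independent terms, so they fluctuate by $O(K_1^{-1/2})$ in $L^4$. As $\Gamma_0''$ is bounded, Taylor expansion yields
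\[
(\hat\beta_j-\beta_j)/\sigma=\{\bar Z+\Gamma_0(m)\}/\kappa+o_{L^2}(K_1^{-1/2}).
\]

By Lemma 1 and $h\to0$, $\psi(Y-m)-\psi(X+Z)\to0$ in $L^2$. Therefore
\begin{align*}
K_1\Var\{\bar Z+\Gamma_0(m)\}&=1+\Var p(X)+r^{-1}\Var\psi(X+Z)+o(1)\\
&\le2\kappa-1-\Lambda_0+o(1).
\end{align*}
Finally, $(2\kappa-1-\Lambda_0)/\kappa^2\le1/(1+\Lambda_0)$. Letting $\Lambda_0\uparrow\Lambda$ proves part 2. \qed

\subsection{The corollary}

With IPD, the average of $\sigma B_j$ over all studies has risk $\sigma^2\{1+o(1)\}/K$ by \eqref{eq:mse}. The van Trees argument with $g=0$ shows that no estimator does better. The assertion about types I and II then follows from Theorems 1 and 2.

For survival rates, let $W$ be the difference of the two reported values (arm 1 minus arm 0) divided by $\sigma$, with $W=0$ if it is undefined. Compute $W$ in the type I studies too. For bounded $Z$, the risk sets are at least $cn\gamma$ with probability tending to one. The Nelson-Aalen martingale then has predictable variation $O\{\varepsilon/(n\gamma)\}$, so that estimator has relative error $O_p(\sigma N^{-1/2})$. It differs from $-\log\hat S_i(t^*)$ by a factor $1+O_p\{1/(n\gamma)\}=1+o_p(\sigma)$. Hence, uniformly,
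\[
W=Z+\frac1\sigma\log\frac{\int_0^{t^*}e^{\beta(t)}dH(t)}{H(t^*)}+o_p(1),
\]
where the middle term is bounded and free of the design.

Let $W^M$ be $W$ clipped to $[-M,M]$, and let $\av$ be the average over all studies. The estimator $\av_1B_j+(\av-\av_1)W^M$ of $b_j$ has error
\[
\av Z+(\av-\av_1)(W^M-Z)+O_{L^2}(N^{-1/2}).
\]
The middle term has mean zero and variance at most $\Var(W^M-Z)/K_1$. Since $\limsup_n\Var(W^M-Z)\to0$ as $M\to\infty$, we obtain $\Keff/K\to1$. \qed

\section{Proofs of Theorems 2 and 3}

The squared cosine density is the classical minimizer of Fisher information on an interval (Huber, 1974; Bickel, 1981). Polynomial approximations to Fisher information appear in Jarrett (1984). Our use of Hermite polynomials, moment matching and Gauss quadrature follows work on Gaussian mixtures (Cai and Low, 2011; Wu and Yang, 2020). Apart from $a,r,\Lambda,\tau_d$ and the notation of \eqref{eq:L} and Lemma 2, symbols in this section are local.

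\subsection{Proof of Theorem 2}

Take $\psi(y)=ty$ in Lemma 2. This gives $\Lambda\ge2t-t^2\{a^2+(1+a^2)/r\}$, and the best $t$ yields $\Lambda\ge r/\{1+a^2(1+r)\}$.

For the other direction, let $X$ have density $f(x)=a^{-1}\cos^2\{\pi x/(2a)\}$ on $[-a,a]$. Its Fisher information is $1/v_0$, where $v_0=a^2/\pi^2$. Let $Y=X+Z$ have density $f_Y$ and Fisher information $I_Y$. Then
\[
E\{(f'/f)(X)\mid Y\}=(f_Y'/f_Y)(Y)=-E(Z\mid Y).
\]
The inequality of Stam (1959) says that reciprocal Fisher information is superadditive for independent sums, so $I_Y\le1/(1+v_0)$. Choosing $g=tf'/f$ in \eqref{eq:L} gives
\[
\Lambda\le\min_t\Big\{\frac{t^2}{v_0}+\frac{r(1-t)^2}{1+v_0}\Big\}=\frac r{1+v_0(1+r)} .
\]
The theorem follows by continuity in $v$. \qed

\subsection{The polynomial problem}

\begin{lemma}
For all $d\ge1$, $\tau_d\le\pi^2-cd^{-2}$. For all large $d$ there is a polynomial $P$ of degree at most $d$ with $2P'-P^2\ge\pi^2-Cd^{-2}$ and $|P|\le Cd^2$ on $[-1,1]$.
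\end{lemma}

\begin{proof}
\emph{Upper bound.} Let $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Integration by parts gives
\[
\int(2P'-P^2)f\le\int f'^2/f=\pi^2
\]
for every polynomial $P$. Gauss quadrature for $f$ with $d+1$ nodes has positive weights and is exact through degree $2d+1$. Its nodes lie in $[-\xi,\xi]$, where $\xi$ is the largest node. Applying the display and the quadrature to $P(x/\xi)/\xi$ gives $\tau_d\le\pi^2\xi^2$.

Let $q$ have degree $d$ and vanish at all nodes except $\xi$. Then
\[
1-\xi=\int(1-x)q^2f\Big/\int q^2f .
\]
The ratio $f/(1-x^2)^2$ is bounded away from $0$ and $\infty$. For $W=(1-x^2)q$, expansion in Legendre polynomials gives $\|W\|_\infty^2\le\frac12(d+3)^2\int W^2$. So at most half of $\int W^2$ comes from points within $(d+3)^{-2}$ of $1$. Hence $1-\xi\ge cd^{-2}$.

\emph{A function with slack.} Let $L=1+\delta$ with $0<\delta\le1/2$, and put
\[
D(x)=L^2-x^2,\qquad T(x)=\frac\pi L\tan\frac{\pi x}{2L}.
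\]
On $[-1,1]$ we have $D\ge2\delta$, $|T|\le C/D$, $1+|T|\ge c/D$ and $2T'=(\pi/L)^2+T^2$. Fix an absolute constant $\kappa>0$ so small that $\kappa\delta^2T^2\le1/2$, and set $P_0=T+\kappa\delta^2T^3$. Then $|P_0|\le C/D$, $|P_0'|\le C/D^2$, and
\begin{align}
2P_0'-P_0^2&=(\pi/L)^2(1+3\kappa\delta^2T^2)+\kappa\delta^2T^4(1-\kappa\delta^2T^2)\nonumber\\
&\ge\pi^2-C\delta+c\,\delta^2/D^4 .\label{eq:slack}
\end{align}
We approximate $P_0$ with an error that the last term absorbs.

\emph{Removing the poles.} Take $L=\cosh(s/M)$, where $s\ge1$ is a constant to be chosen and $M$ is a large integer. Then $\delta$ has exact order $s^2/M^2$. Let $U$ be the Chebyshev polynomial with $U(\cos\theta)=\sin M\theta/\sin\theta$. On $[-1,1]$,
\[
|U|\le\min\{M,(1-x^2)^{-1/2}\},\qquad|U'|\le\min\{M^3,\,2M/(1-x^2)\}.
\]
Moreover $D\le Cs^2\max(1-x^2,M^{-2})$ and $U(L)=\sinh s/\sinh(s/M)\ge cMe^s/s$. So $k=U/U(L)$ satisfies
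\[
|k|\le\zeta(\delta/D)^{1/2},\qquad|k'|\le\zeta/D,\qquad\zeta=Cs^3e^{-s}.
\]
Take $s$ large enough that $\zeta\le1$. Since $k(\pm L)^6=1$, the polynomial $\chi=(1-k^6)^3$ is divisible by $D^3$. It satisfies $|\chi-1|\le3\zeta\delta^2/D^2$ and $|\chi'|\le18\zeta\delta^2/D^3$.

The function $D^3P_0$ is analytic and bounded on the complex disc $|z|\le2$, uniformly in $\delta$. Let $R$ be its Taylor polynomial of degree $M$. Then $R-D^3P_0$ and its derivative are $O(M2^{-M})$ on $[-1,1]$. Set $P=\chi R/D^3$, a polynomial of degree at most $19M$. For large $M$, the error
\[
e=P-P_0=(\chi-1)P_0+\chi(R-D^3P_0)/D^3
\]
satisfies $|e|\le C\zeta\delta^2/D^3$ and $|e'|\le C\zeta\delta^2/D^4$. Therefore
\[
|2e'-2P_0e-e^2|\le C\zeta\delta^2/D^4,
\]
with $C$ independent of $s$. Fix $s$ so that this is at most the last term of \eqref{eq:slack}. Then $2P'-P^2\ge\pi^2-CM^{-2}$ and $|P|\le CM^2$. Take $M=\lfloor d/19\rfloor$.
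\end{proof}

\begin{lemma}
For every polynomial $P$ of degree at most $d$, with minima and norms over $[-1,1]$,
\begin{align}
a^2\Lambda(a,r)&\ge\min(2P'-P^2)-\frac1r\sum_{k=0}^d\frac{\|P^{(k)}\|_\infty^2}{k!\,a^{2k}},\label{eq:low}\\
a^2\Lambda(a,r)&\le\tau_d+re^{a^2/2}\sum_{k>d}\frac{(k+\pi)^2a^{2k}}{k!}.\label{eq:up}
\end{align}
\end{lemma}

\begin{proof}
Let $\mathrm{He}_k$ be the Hermite polynomials, for which $E\,\mathrm{He}_k(x+Z)=x^k$. There is thus a polynomial $\psi$ with $p(x)=P(x/a)/a$. Parseval's identity gives $E\psi(x+Z)^2=\sum_kp^{(k)}(x)^2/k!$. Lemma 2 now gives \eqref{eq:low}.

By Fan's theorem, some distribution $F_0$ on $[-1,1]$ satisfies
\[
\sup_{\deg P\le d}\int(2P'-P^2)\,dF_0=\tau_d .
\]
The left side is convex in $F_0$ and invariant under reflection, so we may take $F_0$ symmetric. The display says that $P\mapsto-\int P'dF_0$ is a linear functional of squared norm $\tau_d$ on these polynomials, viewed in $L^2(F_0)$. Let $g_0$ represent it. Then $\int g_0^2dF_0=\tau_d\le\pi^2$, and $\int(P'+g_0P)\,dF_0=0$ for $\deg P\le d$. In particular, $g_0$ has mean zero.

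Take $X=aX_0$ with $X_0\sim F_0$, and $g=g_0(X_0)/a$. Then
\[
c_k:=E\{(Z+g)\mathrm{He}_k(X+Z)\}=a^{k-1}E\{kX_0^{k-1}+g_0(X_0)X_0^k\}.
\]
Thus $c_k=0$ for $k\le d$, and $|c_k|\le(k+\pi)a^{k-1}$ otherwise. By symmetry, the denominator in \eqref{eq:iota} is at least $e^{-a^2/2}\phi(y)$. Parseval's identity then bounds \eqref{eq:iota} by $e^{a^2/2}\sum_kc_k^2/k!$, which proves \eqref{eq:up}.
\end{proof}

\subsection{Proof of Theorem 3}

For part 1, put $d_r=\log r/\log\log r$. Take $d=\lfloor d_r/8\rfloor$ and $P$ from Lemma 3. Markov's inequality for polynomials gives $\|P^{(k)}\|_\infty\le d^{2k}\|P\|_\infty$. The subtracted term in \eqref{eq:low} is therefore at most
\[
Ce^{1/a^2}d^{4d+4}/r\le Ce^{1/a^2}d^4r^{-1/2}=o(d_r^{-2}).
\]
Hence $a^2\Lambda\ge\pi^2-Cd_r^{-2}$ for large $r$. Next take $d=\lceil2d_r\rceil$. The sum in \eqref{eq:up} is $r^{-2+o(1)}$, so Lemma 3 gives $a^2\Lambda\le\pi^2-cd_r^{-2}$.

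For part 2, the functional $\min(2P'-P^2)$ is concave and is unchanged by $P(x)\mapsto-P(-x)$. Odd polynomials therefore suffice, and $\tau_{d+1}=\tau_d$ for odd $d$. Apply \eqref{eq:low} with a fixed, nearly optimal $P$ of degree at most $d$, and \eqref{eq:up} with degree $d+1$. The error terms are $O\{1/(ra^{2d})\}$ and $O(ra^{2d+4})$, which proves the limit. The order of $\pi^2-\tau_d$ is Lemma 3.

Finally, $\tau_1=\max_t(2t-t^2)=1$. For $P=\frac32(x+x^3)$,
\[
2P'-P^2=3+9x^2-\tfrac94x^2(1+x^2)^2\ge3 .
\]
For any odd cubic, averaging $2P'-P^2$ over $-1,0,1$ with weights $\frac16,\frac23,\frac16$ gives $2P(1)-P(1)^2/3\le3$. So $\tau_3=3$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Ann. Statist.} 9, 1301--1309.

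Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.

Chen, D.-G., Liu, D., Min, X. and Zhang, H. (2020). Relative efficiency of using summary versus individual data in random-effects meta-analysis. \emph{Biometrics} 76, 1319--1329.

Fan, K. (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39, 42--47.

Fu, C., Zhou, S., Huang, X., Short, N. J., Ravandi-Kashani, F. and Berry, D. A. (2022). Evidence synthesis with reconstructed survival data. arXiv:2201.00281.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er-Rao bound. \emph{Bernoulli} 1, 59--79.

Guyot, P., Ades, A. E., Ouwens, M. J. and Welton, N. J. (2012). Enhanced secondary analysis of survival data: reconstructing the data from published Kaplan-Meier survival curves. \emph{BMC Med. Res. Methodol.} 12, 9.

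Hanada, K. (2026). Functional meta-analysis of survival curves across reporting formats and time points. arXiv:2610.27601.

Huber, P. J. (1974). Fisher information and spline interpolation. \emph{Ann. Statist.} 2, 1029--1033.

Jarrett, R. G. (1984). Bounds and expansions for Fisher information when the moments are known. \emph{Biometrika} 71, 101--113.

Lin, D. Y. and Zeng, D. (2010). On the relative efficiency of using summary statistics versus individual-level data in meta-analysis. \emph{Biometrika} 97, 321--332.

Owen, R. K. and Abrams, K. R. (2026). Meta-analysis and network meta-analysis of time-to-event outcomes with non-proportional hazards: a Bayesian time-varying hazard ratio approach. arXiv:2605.20567.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.

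Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Inform. Control} 2, 101--112.

Struthers, C. A. and Kalbfleisch, J. D. (1986). Misspecified proportional hazard models. \emph{Biometrika} 73, 363--369.

van der Vaart, A. W. (1994). Maximum likelihood estimation with partially censored data. \emph{Ann. Statist.} 22, 1896--1916.

Wu, B., Salazar, S., Green, D. P. and Blei, D. M. (2026). The illusion of learning from observational data: an empirical Bayes perspective. arXiv:2604.08853.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 1981--2007.

Xu, R. and O'Quigley, J. (2000). Estimating average regression effect under non-proportional hazards. \emph{Biostatistics} 1, 423--439.

Yao, H., Islam, N., Shen, Y., Lang, L., Xu, Y. and Tong, J. (2026). From multi-site Kaplan-Meier curves to evidence synthesis: an empirical evaluation of IPD reconstruction and reconstruction-assisted meta-analysis. arXiv:2611.31157.

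\endgroup
\end{document}
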